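# Best-Reply Dynamics in Network Games: A Maximum-Cut Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ players on an undirected weighted network. Each has her own Lipschitz payoff function, which depends on her scalar action and on her neighbors' average action. Players revise at equal Poisson rates by best-reply rules of bounded variation, such as best reply to a rounded average. No potential or monotonicity is assumed.

We show that the maximum cut decides whether this dynamic is stable for all payoffs. If no cut contains much more than half of the link weight, then regret, averaged over time and over players weighted by degree, is small after $O(n)$ revisions. Payoff shocks that drift at rate $\eta$ add only $O(\sqrt\eta)$ to it. If the maximum cut is bounded away from one half, no such bound holds with any constant, even for two-action games with linear payoffs. This converse uses shocks in general.

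For dense networks given by a continuous kernel with positive diagonal we also prove a dichotomy without shocks. Best replies to noisy observations reach a pure approximate equilibrium in $O(n\log^2n)$ expected revisions if the kernel is positive semidefinite, and may need exponential time otherwise.

## 1 Introduction

Uncoupled dynamics cannot find Nash equilibria quickly in all games with many players [10]. One therefore looks for structure that makes simple adaptive behavior succeed. Usually the structure is placed on preferences: the game has a potential, or actions are complements, or they are substitutes.

Babichenko [2] proved a result of another kind. Suppose that every player chooses between two technologies and cares only about her choice and the proportion of users in the population. Then best replies to the rounded proportion reach an approximate equilibrium in $O(n\log n)$ steps, whatever the Lipschitz payoffs are. Conformists, nonconformists, and players who like intermediate popularity may be mixed at will. Convergence comes from the pattern of interaction.

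Most people, however, respond to their neighbors rather than to the whole population, and a single link can carry matching pennies. Which patterns of interaction make best replies work for all preferences?

We answer this for all undirected networks, under a notion of stability that includes robustness to small payoff shocks. *A sequence of networks is stable if and only if its maximum cut tends to one half of the link weight.* The sufficient condition (Theorem 1) and the converse (Theorem 2) both have constants independent of the number of players. Neither requires density, regularity, or a bounded number of player types.

The condition holds in the complete graph and in non-bipartite Ramanujan graphs of large degree. It holds whenever people meet in large groups, such as firms, schools, or markets, however the groups overlap. It also separates networks that look alike. On a long circle with large neighborhoods, it holds if influence declines linearly with distance, and fails if all players within a given distance have equal influence.

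Theorems 1 and 2 concern average regret. Theorems 3 and 4 concern profiles in which *every* player nearly best replies. For one population, Theorem 4(b) gives the two conclusions of [2], up to constants.

## 2 Related Literature

Kearns and Mansour [11] give a learning algorithm for games with one linear aggregate. Aghaeeyan and Ramazi [1] show that fluctuations vanish in a large well-mixed population of conformists and nonconformists. In these papers, as in [2], all players respond to the same aggregate.

Convergence results on networks typically restrict preferences. Ramazi, Riehl, and Cao [15] treat populations consisting only of conformists or only of nonconformists. Bramoullé, Kranton, and D'Amours [5] use a potential for linear best replies and identify the role of the lowest eigenvalue; see also [3]. Ghosh [9] studies deterministic best-reply dynamics in concave games, proving convergence under conditions such as slope bounds and constructing cycles by Hopf bifurcation.

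The closest work on games is that of Cao, Sánchez, and Zhang [6], who allow conformists and nonconformists on one network. Their sufficient conditions restrict where the types are located. For a planar mean-field approximation they give a necessary condition for cycles, which amounts to indefiniteness of a $2\times2$ matrix of link counts. Our results concern the actual process and all placements of types.

The energy function behind Theorem 1 is known in neural modeling. Kuehn and Tölle [12] show that a neural field with a positive semidefinite kernel and a Lipschitz response is a gradient flow. Here responses are discontinuous, the process is a finite jump process, and the hypothesis concerns only cuts.

We also use three familiar ideas: Lipschitz functions are nearly affine at most scales [7], matrices can be scaled by minimizing a function with a logarithmic term [14], and discontinuous adaptive processes can be studied through differential inclusions [4].

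## 3 Formal Treatment

**Networks.** A network consists of weights $g_{ij}=g_{ji}\ge0$ with $g_{ii}=0$ and degrees $g_i=\sum_jg_{ij}>0$. Put $P_{ij}=g_{ij}/g_i$ and $\pi_i=g_i/\sum_jg_j$. We write
$$\langle f,f'\rangle=\sum_i\pi_if_if'_i,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\sum_i\pi_i|f_i|.$$
The operator $P$ is self-adjoint and has norm one. The *cut surplus* is
$$\sigma=\max_{f\in\{-1,1\}^n}-\langle f,Pf\rangle\in(0,1].$$
The maximum cut contains the fraction $(1+\sigma)/2$ of the link weight. If $-\gamma$ is the lowest eigenvalue of $P$, then $\sigma\le\gamma$.

**Games.** Player $i$ has a finite action set $A_i\subset[0,1]$. At profile $a$ her neighbors' average is $y_i=(Pa)_i$. Her payoff at time $t$ is $u_i(a_i,y_i+e_i(t))$. We call the second argument her *signal*. Payoffs are normalized to be 1-Lipschitz in the signal, on all of $\mathbb R$.

The *shock* $e_i$ is a deterministic Lipschitz function of time; a fixed game has $e\equiv0$. Over a horizon $T$, always a positive integer, the *drift* of the shocks is
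$$\eta=\frac1T\int_0^T\|\dot e(t)\|_1\,dt.$$

In a *threshold game*, $A_i=\{0,1\}$, $u_i(0,s)=0$, and $u_i(1,s)=\pm(s-\theta_i)$. The sign is $+$ for a *conformist* and $-$ for a *nonconformist*.

A profile is a *pure $\delta$-equilibrium* if no player gains more than $\delta$ by deviating. The *regret* $r_i(t)$ is player $i$'s largest gain from deviating at time $t$, truncated at 1. Put
$$\bar r(T)=\frac1T\,\mathbb E\int_0^T\sum_i\pi_ir_i(t)\,dt.$$

**Dynamics.** Players revise at the times of independent Poisson processes of rate one. Thus each revising player is uniformly distributed, and $[0,T]$ contains $nT$ revisions on average. A revising player draws an action from a distribution that depends measurably on her current signal $s$. Its mean is denoted $b_i(s)$.

The rules are *$\varepsilon$-accurate* if every action they can select is within $2\varepsilon$ of optimal at the current signal. They have *variation at most $V\ge1$* if each $b_i$ has total variation at most $V$ on the interval $\{y+e_i(t):y\in[0,1],\,t\le T\}$. There are three main examples, each with fixed tie-breaking.

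- *Exact best reply* is 0-accurate. In threshold games $V=1$.
- *Rounded best reply* [2] responds to the signal rounded down to a multiple of $\varepsilon\le1$. It is $\varepsilon$-accurate, and without shocks one can take $V=1/\varepsilon$ in every game.
- *Noisy best reply* responds to the signal plus a fresh uniform error in $[-\varepsilon,\varepsilon]$. It is $\varepsilon$-accurate, and $b_i$ is $1/(2\varepsilon)$-Lipschitz in every game.

Our first result bounds regret in terms of the cut surplus.

**Theorem 1.** There is an absolute constant $C$ such that, for every network, game, shocks, and initial profile, and all $\varepsilon$-accurate rules of variation at most $V$,
$$\bar r(T)\le2\varepsilon+C\sqrt{\eta+1/T}+C\left(\frac{V^2}{\log(e/\sigma)}\right)^{1/6}.$$
If the $b_i$ are $L$-Lipschitz, the last term can be replaced by $C(1+L)\sqrt\sigma$.

The second result shows that a large cut always destroys such a bound.

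**Theorem 2.** For all $\sigma_0\in(0,1]$ and $\Lambda\ge1$ there is $T_0$ with the following property. On every network with $\sigma\ge\sigma_0$ there are a threshold game, shocks, an initial profile, and a horizon $T\le T_0$ for which exact best reply gives
$$\bar r(T)\ge\Lambda\sqrt{\eta+1/T}.$$

Call a sequence of networks $G_m$ *stable* if there are $\Lambda$ and $\delta_m\to0$ such that exact best reply satisfies
$$\bar r(T)\le\Lambda\sqrt{\eta+1/T}+\delta_m$$
for all threshold games on $G_m$, shocks, initial profiles, and horizons.

**Corollary 1.** A sequence of networks is stable if and only if $\sigma(G_m)\to0$.

*Proof.* Sufficiency is Theorem 1. If $\sigma(G_m)\ge\sigma_0$ infinitely often, Theorem 2 applied with $2\Lambda$ gives $\delta_m\ge\Lambda/\sqrt{T_0}$ infinitely often. □

From now on in this section there are no shocks. A stronger spectral condition makes all players nearly satisfied at once.

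**Theorem 3.** For all $\varepsilon,\delta\in(0,1)$ and $B\ge1$ there are $c,C>0$ such that the following holds. Suppose that $\pi_i\ge1/(Bn)$ for all $i$, and $\gamma\le c/(\sqrt n\log n)$. In every game, from every initial profile, and for every $T\ge C\gamma n\log^2n$, noisy best reply spends an expected fraction at least $1-\delta$ of $[0,T]$ at pure $8\varepsilon$-equilibria.

Finally, let $\Omega$ be a compact metric space with a probability measure $\nu$ of full support. Let $K:\Omega^2\to[0,1]$ be continuous and symmetric, with $K(\omega,\omega)>0$. A sequence of *kernel networks* has $g_{ij}=K(\omega_i,\omega_j)$ for $i\ne j$, where the empirical distribution of the players' locations converges weakly to $\nu$. The kernel is *positive semidefinite* if its matrix on every finite set of locations is.

**Theorem 4.** Fix a sequence of kernel networks, and let $n$ be large. In (a) and (b), fix $\varepsilon\in(0,1)$; the constants are independent of the game and the initial profile.

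(a) If $K$ is positive semidefinite, noisy best reply reaches a pure $8\varepsilon$-equilibrium in $O(n\log^2n)$ expected revisions.

(b) If in addition $\Omega$ is finite, rounded best reply reaches a pure $3\varepsilon$-equilibrium in $O(n\log n)$ expected revisions. For some $c>0$, every invariant distribution gives these equilibria probability at least $1-e^{-cn}$.

(c) If $K$ is not positive semidefinite, there is $c>0$ and, for each large $n$, a two-action game and an initial profile with the following property. Under any $c$-accurate rules, with probability at least $1-e^{-cn}$, we have $\sum_i\pi_ir_i(t)\ge c$ for all $t\le e^{cn}$.

## 4 Informal Sketch of the Proof

**First part: small cuts.** Without randomness or shocks, the dynamic would be $\dot x=b(Px)-x$. Let $\Phi_i$ be a primitive of $b_i$ and put
$$E(x)=\tfrac12\langle x,Px\rangle-\sum_i\pi_i\Phi_i((Px)_i).\tag{1}$$
Then $\dot E=-\langle\dot x,P\dot x\rangle$, whether or not the $b_i$ are monotone. A small cut surplus makes this at most $-\|P\dot x\|^2$ plus a small error. Since $E$ is bounded, the local averages usually move slowly, and a best reply stays nearly optimal until the next revision.

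In the actual process, arbitrarily small noise can change a reply completely, and a signal may stay near a discontinuity for a long time. We choose a time scale on which the local averages are nearly affine. An affine path that moves appreciably spends little time near discontinuities. A path that hardly moves contributes little to the energy balance.

**Second part: large cuts.** Let $f$ be a maximum cut, so that $h_i=-f_i(Pf)_i\ge0$. Suppose that $v\ge0$ solves
$$v_i\,(P(v+f))_i=h_i\quad\text{for all }i.\tag{2}$$
Then $f$ and $v$ span an undamped oscillation for suitable linear responses, which random thresholds can implement. Equation (2) is the first-order condition of a minimization problem. Since actions are bounded, we impose a cap $v\le R$ and correct the resulting error by shocks. For a suitable $R$, their drift is arbitrarily small relative to the squared amplitude.

## 5 Formal Proof of the Main Theorems

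### 5.1 The cut inequality and the smoothed process

**Lemma 1.** If $w\in[-1,1]^n$, then $\|Pw\|^2\le\langle w,Pw\rangle+4\sigma$.

*Proof.* Since $P_{ii}=0$, the form $\langle f,Pf\rangle$ is affine in each coordinate. It is therefore at least $-\sigma$ throughout $[-1,1]^n$. Taking $f=(w-Pw)/2$ gives
$$-4\sigma\le\langle w,Pw\rangle-2\|Pw\|^2+\langle Pw,P^2w\rangle\le\langle w,Pw\rangle-\|Pw\|^2.\qquad\square$$

Put $\beta_i(t)=b_i(y_i(t)+e_i(t))$, and define the *smoothed process* by
$$\dot x=\beta-x,\qquad x(0)=a(0),\qquad z=Px.$$
The coordinates of $x$ and $z$ lie in $[0,1]$ and are 1-Lipschitz in time.

We use Freedman's inequality in continuous time [8, Lemma 2.1]. If a martingale starts at zero, has jumps bounded by $\chi$, and has predictable quadratic variation at most $v$, then its absolute value ever reaches $\alpha$ with probability at most $2\exp(-\alpha^2/(2\alpha\chi+2v))$.

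**Lemma 2.** (a) For every $t$, $\mathbb E\|y(t)-z(t)\|^2\le4\sigma$.

(b) If $0\le c_j\le\chi$, $\sum_jc_j=1$, $0<\alpha\le1$, and $m\ge0$, then
$$\mathbb P\Big(\sup_{m\le t\le m+1}\Big|\sum_jc_j(a_j(t)-x_j(t))\Big|>\alpha\Big)\le2e^{-\alpha^2/(15\chi)}.$$

*Proof.* The martingales $M_j(t)=a_j(t)-a_j(0)-\int_0^t(\beta_j-a_j)$ have jumps at most 1 and predictable variation rate at most 1. They have no common jumps, so they are orthogonal. Moreover,
$$\xi(t):=a(t)-x(t)=\int_0^te^{u-t}\,dM(u).$$
Thus $\mathbb E\langle\xi,P\xi\rangle=0$, and Lemma 1 gives (a). For (b), apply Freedman's inequality at level $\alpha/e$ to $\sum_jc_j\int_0^te^{u-m-1}dM_j(u)$, for $t\le m+1$. Its jumps are at most $\chi$ and its predictable variation is at most $\chi/2$. □

### 5.2 Small cuts imply small regret

For a random path $F$ write $[F]^2=T^{-1}\mathbb E\int_0^T\|F(t)\|^2dt$. Let $z^{(l)}$ be the piecewise affine interpolation of $z$ at the multiples of $2^{-l}$.

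**Lemma 3.** $\sum_{l\ge0}4^l[z-z^{(l)}]^2\le1$.

*Proof.* The derivative $\dot z^{(l)}$ is the average of $\dot z$ on dyadic intervals. By orthogonality, the numbers $d_l=[\dot z^{(l+1)}-\dot z^{(l)}]$ satisfy $\sum d_l^2\le1$. On each interval of length $2^{-l}$, the difference $z^{(l+1)}-z^{(l)}$ is a tent function. Hence $[z^{(l+1)}-z^{(l)}]\le2^{-l-1}d_l$. The triangle inequality and convexity give
$$4^l[z-z^{(l)}]^2\le\Big(\sum_{m\ge l}2^{l-m-1}d_m\Big)^2\le\sum_{m\ge l}2^{l-m-1}d_m^2.$$
Sum over $l$. □

The next lemma replaces the chain rule for (1).

**Lemma 4.** Let $\tau=2^{-l}$, $\hat z=z^{(l)}$, and $\kappa>0$. Then
$$[\dot{\hat z}]^2\le\frac3{2T}+3\eta+4\sigma+\tau+2\kappa V+\frac{[y-\hat z]^2}{\kappa^2\tau^2}.$$

*Proof.* Fix a player $i$ and a realization. Extend $b_i$ by constants outside the interval on which its variation is measured. Let $W(s)$ be its variation on $(-\infty,s]$, and put
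$$o(s)=\min\{1,\,W(s+\kappa\tau)-W(s-\kappa\tau)\}.$$
Then $\int_{\mathbb R}o\le2\kappa\tau V$. With $p=\hat z_i+e_i$,
$$|\beta_i-b_i(p)|\le o(p)+\frac{(y_i-\hat z_i)^2}{\kappa^2\tau^2}.\tag{3}$$

The substitution formula $\int_s^tF(p)\dot p=\int_{p(s)}^{p(t)}F$ holds for bounded Borel $F$ and Lipschitz $p$. Since $\dot{\hat z}_i=\dot p-\dot e_i$, it gives
$$\int_0^Tb_i(p)\dot{\hat z}_i\le1+2\int_0^T|\dot e_i|.\tag{4}$$
On each interpolation interval $I$ the sign of $\dot{\hat z}_i$ is constant. The same formula therefore gives
$$\int_Io(p)|\dot{\hat z}_i|=\Big|\int_Io(p)(\dot p-\dot e_i)\Big|\le2\kappa\tau V+\int_I|\dot e_i|.$$
Combining this with (3), (4), and $|\dot{\hat z}_i|\le1$, we obtain
$$\frac1T\mathbb E\int_0^T\langle\beta,\dot{\hat z}\rangle\le\frac1T+3\eta+2\kappa V+\frac{[y-\hat z]^2}{\kappa^2\tau^2}.$$

Let $\hat x$ be the corresponding interpolation of $x$. Then $\hat z=P\hat x$, $|x_i-\hat x_i|\le\tau$, and $0\le\langle\hat x,P\hat x\rangle\le1$. Hence
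$$\int_0^T\langle x,\dot{\hat z}\rangle\ge\int_0^T\langle\hat x,P\dot{\hat x}\rangle-\tau T\ge-\tfrac12-\tau T.$$
Finally, $\dot{\hat z}$ is constant on each interval, so $\int\langle\dot{\hat x},P\dot{\hat x}\rangle=\int\langle\beta-x,\dot{\hat z}\rangle$. Apply Lemma 1 to $\dot{\hat x}$. □

**Lemma 5.** Let $\hat z=z^{(l)}$ and $\tau=2^{-l}$, or let $\hat z=z$ and $\tau=0$. For $\varepsilon$-accurate rules,
$$\bar r(T)\le2\varepsilon+1/T+8\sqrt\sigma+4\tau+2\eta+2\sqrt2\,[\dot{\hat z}].$$

*Proof.* The time before a player's first revision contributes at most $1/T$. If her last revision before $t$ was at time $s$, then
$$r_i(t)\le2\varepsilon+2|y_i-z_i|(t)+2|y_i-z_i|(s)+4\tau+2\int_s^t(|\dot{\hat z}_i|+|\dot e_i|).$$
Integrate over $t$. The error at a revision time is counted until the next revision, an independent duration of mean one. A player's own revision does not change $y_i$. By the compensation formula for her Poisson clock and Lemma 2(a), each of the two error terms contributes at most $4\sqrt\sigma$ to $\bar r(T)$.

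In the last integral, an instant $u$ is counted for at most the waiting time from $u$ to her next revision. This time has mean 1 and second moment 2. The shock term thus contributes at most $2\eta$. By Cauchy–Schwarz, the other term contributes at most $2\sqrt2[\dot{\hat z}]$. □

**Proof of Theorem 1.** Since $\bar r\le1$, we may assume $\eta\le1$. For the first assertion we may also assume $J:=\lfloor\frac14\log(1/\sigma)\rfloor\ge1$.

By Lemma 3, some $l\in\{J,\dots,2J-1\}$ has $[z-\hat z]^2/\tau^2\le1/J$. Since $16^J\sigma\le1/J$, Lemma 2 gives $[y-\hat z]^2/\tau^2\le10/J$. Take $\kappa=(JV)^{-1/3}$ in Lemma 4. As $\sigma,\tau\le1/J$,
$$[\dot{\hat z}]^2\le\frac3{2T}+3\eta+17(V^2/J)^{1/3}.$$
Lemma 5 proves the first assertion.

Now let the $b_i$ be $L$-Lipschitz, and put $D=T^{-1}\mathbb E\int_0^T\langle\dot x,P\dot x\rangle$. Inequality (4) also holds with $z$ in place of $\hat z$, and $|\beta_i-b_i(z_i+e_i)|\le L|y_i-z_i|$. Therefore
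$$D\le\frac3{2T}+2\eta+2L\sqrt\sigma\,[\dot z],\qquad[\dot z]^2\le D+4\sigma.$$
Using $2L\sqrt\sigma[\dot z]\le2L^2\sigma+\frac12[\dot z]^2$, we get
$$D\le3/T+4\eta+4(L^2+1)\sigma.\tag{5}$$
Apply Lemma 5 with $\hat z=z$. □

### 5.3 A scaling problem attached to a maximum cut

Let $f\in\{-1,1\}^n$ attain $\sigma$, and put $h_i=-f_i(Pf)_i$. Moving one player cannot improve the cut, so $0\le h_i\le1$. Also $\|h\|_1=\sigma$.

**Lemma 6.** For $\sigma_0,\delta\in(0,1]$ there is $R_0$ such that every network with $\sigma\ge\sigma_0$ admits $R\in[1,R_0]$, $v\in[0,R]^n$, and $k\in[0,\infty)^n$ satisfying
$$v_ik_i=h_i\ \text{ for all }i,\qquad R\,\|k-P(v+f)\|_1\le\delta S^2,$$
where $S=\sigma+\|v\|_1$.

*Proof.* For $R\ge1$, let $v$ minimize
$$\Psi(v)=\tfrac12\langle v,Pv\rangle+\langle v,Pf\rangle-\sum_{i:h_i>0}\pi_ih_i\log v_i$$
on $[0,R]^n$. Denote the minimum by $m(R)$, and put $q=P(v+f)$.

If $v_i<R$, the first-order conditions give $q_i\ge0$ and $v_iq_i=h_i$; set $k_i=q_i$. If $v_i=R$, they give $q_i\le h_i/R$; set $k_i=h_i/R$. In both cases $v_ik_i=h_i$. The vector $k-q$ is nonnegative and is supported where $v_i=R$. Thus
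$$\Delta:=R\|k-q\|_1=\sigma-\langle v,Pv\rangle-\langle v,Pf\rangle\le S-\langle v,Pv\rangle.$$

Call $R$ *bad* if $\Delta>\delta S^2$. Since $\langle v,Pv\rangle\ge0$, a bad $R$ has
$$S<1/\delta,\qquad\langle v,Pv\rangle<1/\delta,\qquad\Delta>\delta\sigma_0^2.$$
It also has $m(R)\ge-2\|v\|_1\ge-2/\delta$, because $h_i\log v_i\le v_i$.

Put $s=\delta^2\sigma_0^2/2$. For bad $R$, testing with $(1+s)v$ and using $\log(1+s)\ge s-s^2/2$ gives
$$m((1+s)R)-m(R)\le-s\Delta+\frac{s^2}2(\langle v,Pv\rangle+\sigma)\le-\frac{s\delta\sigma_0^2}2.$$
But $m(1)\le\Psi(\mathbf 1)\le3/2$. Hence the sequence $1,1+s,(1+s)^2,\dots$ reaches a value that is not bad within a number of steps depending only on $\delta$ and $\sigma_0$. □

### 5.4 Large cuts imply instability

We distinguish two cases according to the *influence* $\iota=\sum_{i,j}\pi_iP_{ij}^2$.

**Proposition 1.** For all $\sigma_0,\Lambda$ there are $T$ and $\iota_0\in(0,1)$ such that the conclusion of Theorem 2 holds, with horizon $T$, whenever $\sigma\ge\sigma_0$ and $\iota\le\iota_0$.

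*Proof.* Apply Lemma 6 with a $\delta$ to be chosen, depending only on $\Lambda$. Put
$$T=\lceil11R_0^2/(\delta\sigma_0^2)\rceil,\qquad\kappa=\delta\sigma_0^2/R^2,\qquad q=P(v+f).$$

*Step 1: an oscillation.* Let $\mathbf i$ be the imaginary unit and $\mu=(1+\mathbf i\sqrt3)/2$, so that $\mu^2=\mu-1$. Put
$$w=f+\mu v,\qquad c_i=f_i(k_i+\kappa).$$
Then $|w_i|\le2R$. The identity $v_ik_i=h_i$ gives $f_ik_i\mu w_i=\mu k_i+(1-\mu)(Pf)_i$. Also $Pw=\mu q+(1-\mu)Pf$. Hence
$$\zeta_i:=c_i\mu w_i-(Pw)_i=\mu(k_i-q_i)+\kappa f_i\mu w_i,\qquad\|\zeta\|_1\le3\delta S^2/R.\tag{6}$$
Define
$$x^*(t)=\frac12+\frac{\operatorname{Re}(we^{\mathbf i\sqrt3t})}{16R},\qquad z^*=Px^*.$$

*Step 2: a random threshold game.* Independently make each player a *driver* or a *bystander*, with equal probabilities.

- A driver has payoff sign $f_i$, threshold uniform on $[\frac12-|c_i|/8,\frac12+|c_i|/8]$, and shock $e_i(t)=\operatorname{Re}(\zeta_ie^{\mathbf i\sqrt3t})/(16R)$.
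- A bystander has a uniformly random sign and no shock. Her threshold is independent of her sign and uniform on $[\frac12-\vartheta,\frac12+\vartheta]$, where $\vartheta=\sigma_0/(400R)$.

All these threshold densities are bounded by a constant $L=L(\sigma_0,\delta)$. Choose the initial actions independently, with means $x_i^*(0)$. By (6) and the choice of $T$, every realization satisfies
$$\eta+1/T\le2\delta S^2/R^2.\tag{7}$$

Consider an auxiliary process $\tilde a$ with the same game, clocks, and initial actions, in which players respond to $z_i^*+e_i$. Its coordinates are independent, with the randomness of the game included.

A driver's signal is $\frac12+c_i\operatorname{Re}(\mu w_ie^{\mathbf i\sqrt3t})/(16R)$, which lies in her threshold interval. A bystander chooses 1 with probability $1/2$. Hence a player revising at time $t$ chooses 1 with probability
$$\frac12+\frac{\operatorname{Re}(2\mu w_ie^{\mathbf i\sqrt3t})}{16R}=x_i^*(t)+\dot x_i^*(t).$$
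It follows that $\mathbb E\tilde a(t)=x^*(t)$ and $\mathbb E\|P\tilde a(t)-z^*(t)\|^2\le\iota$.

*Step 3: regret in the auxiliary process.* Here regret is measured at the auxiliary signals. A bystander's signal is a sinusoid of period $p=2\pi/\sqrt3$ and amplitude $H_i=|(Pw)_i|/(16R)$. For real $s,s'$ we have $|s+\mu s'|\ge(|s|+|s'|)/3$. Since $\|Pf\|_1=\sigma$ and $\|Pv\|_1=\|v\|_1$,
$$\|H\|_1\ge\frac S{48R},\qquad\sum_{i:H_i\ge4\vartheta}\pi_iH_i\ge\frac S{96R}.$$

Suppose that $H_i\ge4\vartheta$, $t\ge p$, and $z_i^*(t)\ge\frac12+H_i/2$. Since $T\ge3p$, such times fill at least one ninth of $[0,T]$. The preceding period contains an interval of length $p/3$ on which $z_i^*\le\frac12-H_i/2$. With probability at least $(p/3)e^{-p}$, her last revision lies in that interval. In that event her regret is at least $H_i/4$. The auxiliary average regret is therefore at least $c_*S/R$, for an absolute constant $c_*>0$.

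*Step 4: comparison with the actual process.* Fix $\alpha>0$ and define
$$\rho_0(t)=1,\qquad\rho_{m+1}(t)=\alpha+2L\int_0^t\rho_m,$$
$$p_m=\sup_{t\le T}\sum_i\pi_i\,\mathbb P\big(|y_i(t)-z_i^*(t)|>\rho_m(t)\big).$$
Then $p_0=0$, and $\rho_m\le\alpha e^{2LT}+(2LT)^m/m!$ on $[0,T]$.

Fix $m$ and $t$. Let $X_j$ indicate that $j$ revises at some $u\le t$ with $|\theta_j-z_j^*(u)-e_j(u)|\le\rho_m(u)$. Let $Y_j$ indicate that she revises at some $u\le t$ with $|y_j(u)-z_j^*(u)|>\rho_m(u)$. If neither happens, her replies agree in the two processes. Thus, coordinatewise at time $t$,
$$|a-\tilde a|\le X+Y,\qquad|y-z^*|\le|P\tilde a-z^*|+PX+PY.$$
The $X_j$ are independent, $\mathbb EX_j\le2L\int_0^t\rho_m$, and $\mathbb E\|Y\|_1\le Tp_m$. Apply Chebyshev's inequality to $P\tilde a$ and $PX$, and Markov's inequality to $PY$, each at level $\alpha/3$. This gives
$$p_{m+1}\le18\iota/\alpha^2+3Tp_m/\alpha.$$

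Choose $\alpha$ small, then $m$ large, and then $\iota_0$ small. This makes $\mathbb E\|a-\tilde a\|_1+\mathbb E\|y-z^*\|_1\le c_*\sigma_0/(2R_0)$ throughout $[0,T]$. The choices depend only on $\sigma_0$ and $\delta$.

The last expression bounds the difference between the expected regrets in the two processes. So some realization of the game and initial profile has $\bar r(T)\ge c_*S/(2R)$. By (7), it suffices to take $\Lambda\sqrt{2\delta}\le c_*/2$. □

When influence is not small, we can embed many versions of matching pennies.

**Proposition 2.** For every $\iota_0\in(0,1)$ there is $c>0$ such that every network with $\iota\ge\iota_0$ admits a threshold game without shocks and an initial profile with $\bar r(T)\ge c$ for all $T$ under exact best reply.

*Proof.* Put $d=\iota_0/2$, $q=d/32$, and $p=qd^2/128$. Say that $j$ *watches* $i$ if $P_{ji}\ge d$. Each player watches at most $1/d$ others, and
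$$\sum_{j\text{ watches }i}\pi_jP_{ji}\ge\iota-d\ge d.$$

Independently label each player a *leader* with probability $p$, a *candidate* with probability $q$, and leave her unlabeled otherwise. A candidate $j$ *follows* a leader $i$ if she watches $i$ and her $P$-weight on all other labeled players is at most $d/4$. She can follow at most one leader. Let $F_i$ be the weight that $i$ puts on her followers.

A leader $i$ is *quiet* if she puts total weight at most $qd/16$ on players who are leaders or who watch a leader other than $i$.

Suppose $j$ watches $i$, and condition on their being a candidate and a leader, respectively. The weights in the definitions of following and quietness have expectations at most $p+q\le d/16$ and $2p/d=qd/64$. By Markov's inequality, with probability at least $1/2$, player $j$ follows $i$ and $i$ is quiet. Consequently
$$\mathbb E\sum_{i\text{ quiet}}\pi_iF_i\ge pqd/2.$$
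Leaders with $F_i<qd/4$ contribute at most $pqd/4$ to this expectation. Fix a labeling in which the quiet leaders with $F_i\ge qd/4$ satisfy $\sum\pi_iF_i\ge pqd/4$.

Make each such leader a nonconformist with threshold $F_i/2$, and her followers conformists with threshold $d/2$. All other players are conformists with threshold 2 who start at 0, and hence stay there.

A follower who disagrees with her leader has regret at least $d/4$. If leader $i$ puts weight at least $F_i/8$ on such followers, their total $\pi$-mass is at least $\pi_iF_i/8$. Otherwise her own regret is at least $F_i/8$, because non-followers contribute at most $F_i/4$ to her signal. At all times, therefore, $\sum_j\pi_jr_j\ge pqd^2/128$. □

**Proof of Theorem 2.** Take $\iota_0$ from Proposition 1, which covers $\iota\le\iota_0$. Otherwise apply Proposition 2 with $\eta=0$ and $T=\lceil\Lambda^2/c^2\rceil$. □

### 5.5 Satisfying every player

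**Proof of Theorem 3.** The operator $Q=P+\gamma I$ is positive semidefinite. Cauchy–Schwarz for its quadratic form gives
$$\pi_i(Qw)_i^2\le\gamma\langle w,Qw\rangle,\qquad(\pi_iP_{ij})^2\le\gamma^2\pi_i\pi_j.$$
The second inequality gives $P_{ij}\le\gamma\sqrt{Bn}$. Apply the first to $w=\dot x$, and use Jensen's inequality and (5), with $L=1/(2\varepsilon)$ and $\sigma\le\gamma$. We obtain
$$\frac1T\mathbb E\int_0^T\|\dot z\|_\infty\le\gamma+\sqrt{\gamma Bn\left(3/T+6\gamma/\varepsilon^2\right)}=:U.$$

Put $\ell=2\log n$. At a time $t\ge\ell$ the profile is a pure $8\varepsilon$-equilibrium if three events occur on $[t-\ell,t]$: every player revises, $\int\|\dot z\|_\infty\le\varepsilon$, and $\|y-z\|_\infty\le\varepsilon$ throughout. Indeed, each signal has then moved by at most $3\varepsilon$ since the player's last revision.

By Markov's inequality and Lemma 2(b), the expected fraction of other times is at most
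$$\frac\ell T+\frac1n+\frac{\ell U}\varepsilon+2n(\ell+2)\exp\Big(-\frac{\varepsilon^2}{15\gamma\sqrt{Bn}}\Big).$$
Since $P$ has trace zero and eigenvalue one, $\gamma\ge1/(n-1)$. A small $c$ therefore forces $n$ to be large. For small $c$ and large $C$, the displayed sum is at most $\delta$. □

**Proof of Theorem 4(a).** The function $\int K(\cdot,\omega)\,d\nu(\omega)$ is continuous and positive, and its empirical versions converge uniformly. Thus all degrees are of order $n$. Positive semidefiniteness gives $\sum_{i\ne j}g_{ij}w_iw_j\ge-\sum_iw_i^2$, so $\gamma\le1/\min_ig_i=O(1/n)$.

By Theorem 3 with $\delta=1/2$, from every profile a pure $8\varepsilon$-equilibrium is reached within time $O(\log^2n)$ with probability at least $1/2$. Repeating this bounds the expected hitting time. The expected number of revisions is $n$ times that time. □

### 5.6 Finitely many groups

Let $\Omega$ be finite and $K$ positive semidefinite. Put $\bar P_{gh}=K(g,h)\nu_h/\sum_lK(g,l)\nu_l$. This matrix is self-adjoint and positive semidefinite for the probability weights proportional to $\nu_g\sum_lK(g,l)\nu_l$. In this subsection, inner products and the energy (1) refer to these weights and to $\bar P$.

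Let $\phi=(\phi_g)$ consist of $[0,1]$-valued functions that are constant on the rounding cells. An *$\alpha$-solution* is a path in $[0,1]^\Omega$ with
$$\dot x=\beta-x,\qquad z=\bar Px,\qquad\beta\in[0,1]^\Omega,$$
such that $|\beta_g-\phi_g(z_g)|\le\alpha$ whenever $z_g$ is farther than $\alpha$ from the grid $\varepsilon\mathbb Z$. A *window* is an interval $[m,m+1]$ with integer $m$.

**Lemma 7.** There are $\alpha\in(0,\varepsilon/8]$ and $N$, independent of $\phi$ and of the horizon, with the following property. From every $\alpha$-solution one can remove at most $N$ windows so that, on each remaining run of consecutive windows, every $z_g$ has oscillation at most $\varepsilon/4$.

*Proof.* First fix $\phi$. Let $Z$ be the set of points $z=\bar Px$, with $x\in[0,1]^\Omega$, such that $x_g=\phi_g(z_g)$ whenever $z_g$ is off the grid.

This set is finite. Suppose two of its points have each coordinate in the same open cell or at the same grid point. Then $(x_g-x'_g)(z_g-z'_g)=0$ for every $g$. Hence $\langle x-x',\bar P(x-x')\rangle=0$, and so $z=z'$.

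Define $E$ using $\Phi_g(s)=\int_0^s\phi_g$. It is a continuous function of $z$ alone, with values in $[-1,1/2]$. Along a 0-solution, $\dot E=-\langle\dot x,\bar P\dot x\rangle$ almost everywhere, since $\dot z_g=0$ at almost every time when $z_g$ is on the grid. If no energy is lost in a window, then $z=\bar P\beta$ is constant there and belongs to $Z$.

Call a window *$\rho$-calm* if $z$ stays at sup-distance less than $\rho$ from a single point of $Z$. For each $\rho>0$ there is $c(\rho)>0$ such that, for small $\alpha$, every other window loses energy at least $c(\rho)$. Otherwise take counterexamples with $\alpha$ and the proposed loss tending to zero. Along a subsequence, $x$ converges uniformly and $\beta$ weakly, to a 0-solution that loses no energy. Its $z$ is a constant in $Z$, a contradiction.

Take $\rho\le\varepsilon/8$ smaller than half the distance between any two points of $Z$. Choose $\rho'<\rho$ so that the set $\mathcal E$ of energy values attained within distance $\rho'$ of $Z$ has measure at most $c(\rho)/2$. Take $\alpha$ small enough for both $\rho$ and $\rho'$.

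Consider the measure of $[-1,E]\setminus\mathcal E$. It is unchanged over a $\rho'$-calm window and does not increase over any other window. Over a window that is not $\rho$-calm it falls by at least $c(\rho)/2$. There are therefore at most $3/c(\rho)$ such windows. Consecutive $\rho$-calm windows stay near the same point of $Z$, as required.

Finally, an $\alpha/2$-solution for any $\phi'$ within $\alpha/2$ of $\phi$ is an $\alpha$-solution for $\phi$. The possible $\phi$ form a compact cube, so a finite cover makes the constants uniform. □

**Proof of Theorem 4(b).** Let $\phi_g$ be the average of the $b_i$ in group $g$, and average the smoothed process within groups. For $i$ in group $g$, the signal $y_i$ is within $o(1)$ of coordinate $g$ of $\bar P$ applied to the actual group averages, uniformly over profiles.

By Lemma 2(b), outside an event of probability $O(Te^{-c'n})$, we have $|y_i-z_g|\le\alpha$ for all players throughout $[0,T]$. The averaged smoothed process is then an $\alpha$-solution. If $[t-\ell,t]$ avoids the removed windows and everyone revises in it, no gain from deviating at time $t$ exceeds $2\varepsilon+2(\varepsilon/4+2\alpha)\le3\varepsilon$.

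The expected fraction of time outside pure $3\varepsilon$-equilibria is thus at most
$$\frac{(N+1)(\ell+1)}T+ne^{-\ell}+O(Te^{-c'n}).$$
With $\ell=2\log n$ and $T=\lceil4(N+1)(\ell+1)\rceil$, this is below $1/2$. The hitting bound follows as in part (a). For the second assertion, start from an invariant distribution and take $\ell=n$ and $T=\lceil e^{c'n/2}\rceil$. □

### 5.7 Exponentially long cycles

**Lemma 8.** Let $M$ be a symmetric $k\times k$ matrix with positive diagonal. Suppose that it is not positive semidefinite, but all its proper principal submatrices are. Then there are Lipschitz functions $\phi_g:\mathbb R\to[0,1]$ such that
$$\dot X=F(X),\qquad F_g(X)=\phi_g((MX)_g)-X_g,$$
has an asymptotically stable nonconstant periodic orbit in $(0,1)^k$.

*Proof.* Write $M=\begin{pmatrix}a&b^\top\\b&M'\end{pmatrix}$ and $D=\operatorname{diag}(d,-1,\dots,-1)$, with $d>0$. Then
$$\det(\mu I-DM)=\det(\mu I+M')\,\big(\mu-da+dH(\mu)\big),\qquad H(\mu)=b^\top(\mu I+M')^{-1}b.$$
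The function $H$ has $j\ge1$ distinct poles, all nonpositive and with positive residues. Between consecutive poles the last factor has a real root. The uncancelled factors of the first determinant give $k-1-j$ more roots. Thus at least $k-2$ eigenvalues are real and nonpositive.

Since $M$ is not positive semidefinite, the Schur complement criterion gives $H(0+)>a$. Hence $(a-H(\mu))/\mu$ is negative near $0+$. It is positive for large $\mu$ and tends to zero, so it attains a positive maximum $1/d_*$ on $(0,\infty)$.

For $d=d_*$ the remaining two eigenvalues form a positive double root. For slightly smaller $d$ there is no positive root, so they form a nonreal pair with positive real part. Rescale $D$ so that one of them is $\mu=1+\mathbf i\omega$, with $\omega>0$. Let $DMq=\mu q$, $q\ne0$, and let $p$ be a left eigenvector with $p^\top q=1$.

Put $c_g=-D_{gg}/|(Mq)_g|^2$ when $(Mq)_g\ne0$, and $c_g=0$ otherwise. Consider
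$$\dot Y_g=-Y_g+(1+s)D_{gg}(MY)_g+c_g(MY)_g^3.$$
At $s=0$ a simple pair of eigenvalues crosses the imaginary axis with positive speed, and all other eigenvalues are negative.

In this situation the Hopf theorem [13, Chapters 3 and 5] gives small asymptotically stable periodic orbits for small $s>0$, provided the first Lyapunov coefficient is negative. With no quadratic terms, that coefficient has the sign of $\operatorname{Re}\,p^\top\mathcal C(q,q,\bar q)$, where $\mathcal C$ is the third derivative of the vector field. Here $\mathcal C(q,q,\bar q)=-6DMq$, so this real part is $-6$.

Set $X=Y+\frac12\mathbf 1$ and truncate the resulting polynomial responses to $[0,1]$. The truncated responses are Lipschitz, and are unchanged near the small orbit. □

**Proof of Theorem 4(c).** Choose a minimal set of locations whose kernel matrix $M$ is not positive semidefinite. Let $\Gamma$ be the orbit from Lemma 8. There are $\rho,\kappa,T_1>0$ such that every solution starting within $\rho$ of $\Gamma$ has $\|F(X)\|_\infty\ge2\kappa$ on $[0,T_1]$ and ends within $\rho/2$ of $\Gamma$.

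Take disjoint balls around the $k$ locations, so small that $K$ is within $\alpha$ of $M_{gh}$ on the product of balls $g$ and $h$. For some $c_1>0$ and large $n$, we can select a group of $m=\lfloor c_1n\rfloor$ players from each ball. All other players start at 0 and prefer it by a payoff difference of 1.

Give the members of each group the values $\theta_i=1/m,2/m,\dots,1$. For $i$ in group $g$, set
$$u_i(0,s)=0,\qquad u_i(1,s)=c_0\big(\phi_g(g_is/m)-\theta_i\big).$$
A small constant $c_0\in(0,1)$ makes these payoffs 1-Lipschitz.

Let $X_g$ be the proportion of group $g$ playing 1. Then $|g_iy_i/m-(MX)_g|\le k\alpha+1/m$. Under $c$-accurate rules, the drift of $X$ therefore differs from $F(X)$ by $O(\alpha+1/m+c/c_0)$. Choose $\alpha$ small, and then $c$ small.

The martingale part of $X$ has jumps and predictable variation $O(1/n)$ on $[0,T_1]$. By Freedman's and Gronwall's inequalities, from any state within $\rho$ of $\Gamma$, with probability at least $1-e^{-c'n}$, the process keeps $\|F(X)\|_\infty\ge\kappa$ and ends within $\rho$ of $\Gamma$. Start at such a state. For $c<c'/3$, a union bound extends this to $[0,e^{cn}]$ with the stated probability.

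If $F_g(X)\ge\kappa$, at least $\kappa m/2-1$ members of group $g$ play 0 although $\theta_i\le\phi_g((MX)_g)-\kappa/2$. For small $\alpha$ and large $n$, each has regret at least $c_0\kappa/4$. The case $F_g(X)\le-\kappa$ is symmetric. Every $\pi_i$ is of order $1/n$, so decreasing $c$ if necessary completes the proof. □

## 6 Remarks

**1. Overlapping groups.** Suppose $g_{ij}=\sum_{S\ni i,j}c_S/(|S|-1)$ for $i\neq j$, where $c_S\ge0$ and every group $S$ has at least $m$ members. Since $\sum_{i\ne j\in S}w_iw_j\ge-\sum_{i\in S}w_i^2$, we have $\sigma\le\gamma\le1/(m-1)$, however large the population is.

Taking the groups to be arcs of a circle gives weights that decline linearly with distance. In contrast, give equal weights to the $k$ nearest players on each side, with $1\ll k\ll n$. Alternating blocks of length about $2k/3$ then show that $\sigma\ge1/6-o(1)$.

**2. The scope of the converse.** On networks with small influence, Theorem 2 proves unbounded amplification of small shocks over a finite horizon. The size of the oscillation may decrease as $\Lambda$ grows. We prove constant regret without shocks only when influence is bounded below (Proposition 2) and for kernel networks (Theorem 4(c)). Whether every sequence with cut surplus bounded away from zero admits such a failure remains open.

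**3. Rates.** We do not know whether the logarithmic dependence on $\sigma$ is necessary for discontinuous rules. Nor do we know whether the factor $\log^2n$ in Theorem 4(a) can be reduced to $\log n$.

**4. More than two actions.** The positive results allow any number of actions, provided that actions affect others through one numerical average. If payoffs depend on the whole distribution of three actions, best replies can cycle even on the complete graph [2, Section 6].
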